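# A Short Regret Proof for Tangent Stein Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The tangent epoch algorithm learns a single-index reward direction from Gaussian candidates that share a predictable shift, without knowing the monotone link. We give a shorter, self-contained proof of its square-root and polylogarithmic high-probability regret bounds. Once the unnormalized update is multiplied by the current cosine, its error is exactly a convex combination of the old error and the estimation noise. This identity gives contraction and keeps the iterates in the correct hemisphere. One elementary exponential inequality then controls both the clipped scores and the realized regret, and the two regret bounds follow on a single event. Freedman's inequality, Gaussian norm concentration, and a perturbation analysis of the normalized step are no longer needed. The algorithm and model are unchanged, the initialization condition is weaker, and the constants are smaller.

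## 1 Introduction

Linear and generalized linear bandits assume that the map from index to reward is known (Abbasi-Yadkori et al., 2011; Filippi et al., 2010). Single-index bandits drop this assumption, and for a monotone link it is enough to learn the direction that ranks the actions (Kang et al., 2026). *Tangent Stein Bandits under Predictable Common Shifts* (Anonymous, 2026), hereafter TSB, treats candidates of the form

$$X_{t,a}=S_t+Z_{t,a},\qquad Z_{t,a}\overset{\text{ind}}{\sim}\mathcal N(0,I_d),\tag{1}$$

where the shift $S_t$ may depend on the past. Its main results are a $\sqrt T$ regret bound (TSB, Theorem 2) and a polylogarithmic refinement (TSB, Corollary 2). Both rest on a moment identity for the greedy action (TSB, Theorem 1). We prove all three.

Our simplification starts from the update. Let $\theta$ be the true direction and $u$ the current one, and put $c=u^\top\theta$ and $P_u=I_d-uu^\top$. The algorithm forms an estimate $\widehat g=\mu P_u\theta+\xi$, with $\mu>0$ and error $\xi$, and normalizes $u+\gamma\widehat g$. Any positive multiple of this vector has the same direction, so the analysis may choose the multiple. Choosing $c$ gives

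$$\theta-c\,(u+\gamma\widehat g)=(1-\lambda)\,P_u\theta+\lambda\,(-\xi/\mu),\qquad \lambda=\gamma\mu c.\tag{2}$$

The norm of the left side bounds the sine of the new angle. The right side averages two vectors, whose norms are the old sine and the relative estimation error.

We make three contributions.

1. Identity (2) replaces the separate arguments for noiseless contraction, stability of normalization, and hemisphere preservation.
2. One Catoni-type inequality, proved in a few lines, supplies every tail bound.
3. Both regret bounds follow from one estimate. They therefore hold simultaneously, and the $\sqrt T$ bound sheds a factor of order $\sqrt d$.

Appendix A contains the complete proofs. It invokes no result of TSB and no external concentration theorem.

## 2 Related work

**The original analysis.** The model, algorithm, tangent identity, and quadratic bound on conditional regret are due to TSB. So is the plan of bounding angles by epoch and passing from conditional to realized regret. Our Gaussian calculation is a scalar version of theirs, and we claim no novelty for it. TSB's proof is the only earlier proof of these guarantees that we know. Table 1 compares the two.

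**Single-index bandits.** Kang et al. (2026) use clipped Stein moments in greedy epochs, with a bias estimate and Bernstein's inequality. Liu et al. (2026) use a Catoni-type influence function for low-rank models with bounded candidates. Arya & Ong (2026) obtain logarithmic expected regret from tangent Stein updates in a two-arm model with bounded rewards, using chord distance and an exit-time argument. None of these models includes the shift in (1).

**Exponential bounds for clipped means.** Bounding the exponential of a truncated observation by a quadratic is Catoni's method (Catoni, 2009; 2012). Wang & Ramdas (2023) develop its supermartingale form. The quadratic with coefficient $e-2$ is familiar from bounded martingale inequalities (Beygelzimer et al., 2011). Lemma 1 is an instance of these ideas.

**Updates on the sphere.** Wang et al. (2026) prove convergence and invariance of spherical caps for diminishing-step methods under a gradient alignment condition. We need only the standard description of a sine as the distance from a point to a line. What we add is the choice of the point on that line in (2).

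Table 1: Ingredients of the two proofs.

| Step | TSB | This paper |
|---|---|---|
| Gaussian moments | Conditional law and integration by parts | The same, in one dimension |
| Clipped means | Bias bound and the inequality of Freedman (1975) | Lemma 1 |
| Realized regret | A separate exponential supermartingale | Lemma 1 |
| Directions | Initialization estimate, exact noiseless sine, Lipschitz normalization, hemisphere check | Lemma 2 and identity (2) |
| $\sqrt T$ bound | Norm tail of Laurent & Massart (2000), union over $KT$ actions, pointwise gap inequality | $\sin^2\le\sin$ and a comparison of constants |

## 3 Problem setup

We use TSB's model. Let $\mathcal F_t$ be the history through round $t$, including the learner's randomness, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Norms are Euclidean. Given $\mathcal F_{t-1}$, the shift $S_t$ is fixed and $K\ge2$ candidates are drawn from (1). The learner sees them, picks $A_t$, and receives

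$$Y_t=f(\theta^\top X_{t,A_t})+\eta_t,\qquad \|\theta\|=1.\tag{3}$$

The link is continuously differentiable, with $|f|\le B_f$ and $0\le f'\le L_f$. Given $\mathcal F_{t-1}$, the candidates, and $A_t$, the noise has mean zero and second moment at most $\sigma_\eta^2$. The pseudo-regret is

$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_a f(\theta^\top X_{t,a})-f(\theta^\top X_{t,A_t})\in[0,2B_f].$$

Set

$$M_t=\frac1K\sum_aX_{t,a},\qquad H_{t,a}=X_{t,a}-M_t,\qquad \sigma^2=1-\frac1K,\qquad \mu_t=\mathbb E_t f'(\theta^\top X_{t,A_t}).$$

The learner knows a bound $V\ge(B_f^2+\sigma_\eta^2)/\sigma^2$. Let $m_K$ be the expected maximum of $K$ independent standard normals, and let $c_0=\sqrt3/2$. The map $\mathrm{clip}_\tau$ projects each coordinate onto $[-\tau,\tau]$.

## 4 Gaussian moments of the selected action

To *play* a unit vector $u$ is to choose $A_t\in\arg\max_a u^\top X_{t,a}$. The maximizer is almost surely unique and also maximizes $u^\top H_{t,a}$. To play $u=0$ is to draw $A_t$ uniformly and independently. Since $P_0=I_d$, one formula gives the score in both cases:

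$$W_t=\sigma^{-2}\,Y_t\,P_uH_{t,A_t}.\tag{4}$$

**Theorem 1 (TSB's moment formulas).** *Suppose round $t$ plays an $\mathcal F_{t-1}$-measurable vector $u$ of norm zero or one. Then*

$$\mathbb E[W_t\mid\mathcal F_{t-1},M_t]=\mathbb E[f'(\theta^\top X_{t,A_t})\mid\mathcal F_{t-1},M_t]\;P_u\theta,\tag{5}$$

$$\mathbb E_tW_t=\mu_tP_u\theta,\qquad \mathbb E_tW_{t,j}^2\le V\quad(1\le j\le d).\tag{6}$$

*If $\|u\|=1$, then also*

$$\mathbb E_tr_t\le L_f\,m_K\,(1-u^\top\theta).\tag{7}$$

**Why one dimension suffices.** For $v\perp u$, the scalar $v^\top H_{t,a}$ is independent of the set mean and of everything that determines the action. Its first two moments and one integration by parts give the theorem (Appendix A.1).

## 5 Tangent epochs and a joint regret bound

The analysis uses one tail bound and one geometric fact, both proved in Appendix A.2.

**Lemma 1 (Clipped sums).** *Let $x_t$ be real, $\mathcal F_t$-measurable and square-integrable, for $t$ in a fixed finite interval. For each $h>0$, with probability at least $1-e^{-h}$,*

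$$\sum_t\mathrm{clip}_1(x_t)\le h+\sum_t\mathbb E_t\big[x_t+(e-2)x_t^2\big].\tag{8}$$

The right side involves the unclipped mean, so there is no clipping bias to estimate.

**Lemma 2 (Distance to a ray).** *If $\|\theta-w\|\le1/2$, then $w\ne0$, and $u=w/\|w\|$ satisfies $\|P_u\theta\|\le\|\theta-w\|$ and $u^\top\theta\ge c_0$.*

The following is TSB's algorithm, with initialization written as epoch $0$.

> **Algorithm 1: Tangent epoch algorithm (TSB)**
>
> **Require:** integers $1\le n_0\le T$, growth $b>1$, step $\gamma>0$, confidence $\delta\in(0,1)$, and $V$.
>
> Set $N=2+\lceil\log_b(T/n_0)\rceil$, $\ell=\log(4dN/\delta)$, $u_0=0$, and $n_i=\lceil n_0b^{i-1}\rceil$ for $i\ge1$.
>
> For epochs $i=0,1,2,\dots$, stopping after round $T$:
> 1. Play $u_i$ for $n_i$ rounds.
> 2. With $\tau_i=\sqrt{Vn_i/\ell}$, set $\widehat g_i=P_{u_i}\,n_i^{-1}\sum_{t\in\text{epoch }i}\mathrm{clip}_{\tau_i}(W_t)$.
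> 3. Set $u_{i+1}=\mathrm{normalize}(u_i+\gamma\widehat g_i)$, where zero normalizes to any fixed unit vector.

Let $J$ be the index of the last epoch visited, which is deterministic. Let $\bar\mu_i\le L_f$ be the average of $\mu_t$ over epoch $i$. As in TSB, assume there are $\mu_{\rm init},\mu_{\rm low}\in(0,L_f]$ with $\bar\mu_0\ge\mu_{\rm init}$ and $\bar\mu_i\ge\mu_{\rm low}$ for $i\ge1$ almost surely, and that

$$\gamma\le1/L_f,\qquad \rho\sqrt b<1,\qquad\text{where }\rho=1-\gamma\mu_{\rm low}c_0.\tag{9}$$

**Theorem 2 (Joint regret bound).** *Define*

$$D=(e-1)\sqrt{Vd\ell},\qquad \alpha=\sqrt2\,D\max\left\{\frac1{\mu_{\rm init}},\ \frac{\gamma\sqrt b}{1-\rho\sqrt b}\right\},$$

$$\beta=\sigma\sqrt{2\log(K/\delta)},\qquad C_b=1+\frac{\sqrt{2b}}{\sqrt b-1}.$$

*Under the assumptions above, suppose*

$$n_0\ge\frac{4D^2}{\min\{\mu_{\rm init},\mu_{\rm low}\}^2}.\tag{10}$$

*Then, with probability at least $1-\delta$, both of the following hold:*

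$$R_T\le2B_fn_0+\frac{(e-1)L_fm_KJ}{1+c_0}\,\alpha^2+2B_f\log\frac2\delta,\tag{11}$$

$$R_T\le2B_fn_0+2L_f\,\beta\,C_b\,\alpha\sqrt T.\tag{12}$$

Appendices A.3–A.5 prove the theorem. It contains TSB's bounds with their exact constants.

**Corollary 1 (TSB's Theorem 2 and Corollary 2).** *Let $E_T=(1+\sqrt2+\tfrac23)\sqrt{Vd\ell}$ and*

$$A_T^{\rm ceil}=\sqrt2E_T\left[\frac3{2\mu_{\rm init}}+\frac{2\gamma\sqrt b}{1-\rho\sqrt b}\right],\qquad B_T=\sigma\left[\sqrt d+\sqrt{2\log(2KT/\delta)}\right].$$

*Replace (10) by $n_0\ge\max\{9E_T^2/\mu_{\rm init}^2,\ 16E_T^2/(\mu_{\rm low}c_0)^2\}$. Then, with probability at least $1-\delta$, (11) and (12) hold with $A_T^{\rm ceil}$ and $B_T$ in place of $\alpha$ and $\beta$.*

*Proof.* Since $D\le E_T$, the hypothesis implies (10), and $\alpha\le A_T^{\rm ceil}$. Also $\beta\le B_T$. □

**Corollary 2 (Rates).** *Fix the information, variance, link, and schedule constants, and put $\bar\ell=\log\big(4d(2+\lceil\log_bT\rceil)/\delta\big)$. Let $n_0$ be the least integer satisfying either initialization condition with $\bar\ell$ in place of $\ell$. If $n_0\le T$, then with probability at least $1-\delta$ we have $R_T=\widetilde O(\sqrt{dT})$ and, for fixed $K,d,\delta$, $R_T=O(\log T\log\log T)$.*

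*Proof.* Since $\ell\le\bar\ell$, condition (10) holds, and both $n_0$ and $\alpha^2$ are $O(d\bar\ell)$. Use $n_0\le\sqrt{n_0T}$ in (12) and $J=O(\log T)$ in (11). □

TSB's Corollary 1 states the first rate as $\widetilde O(d\sqrt T)$. Its extra $\sqrt d$ comes from bounding the norms of the actions.

## 6 Limitations and conclusion

TSB's regret guarantees follow from a scalar Gaussian calculation, one exponential inequality, and the convex combination (2). The proof covers every $K\ge2$, arbitrary predictable shifts satisfying the information condition, finite conditional noise variance, and the whole schedule range (9).

We still need Gaussian residuals and positive derivative information. The initialization threshold (10) is more than seven times smaller than TSB's, but it remains too large to certify the short initializations in their experiments. The polylogarithmic dependence on $T$ is unchanged.

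**AI use statement.** An AI model wrote this paper, including its proofs. No claim relies on simulation, and the proofs have not been machine-checked.

## A Proofs

### A.1 Gaussian moments

*Proof of Theorem 1.* Condition on $\mathcal F_{t-1}$ and drop the index $t$. Fix an arm $a$ and a unit vector $v\perp u$, and let $G=v^\top H_a\sim\mathcal N(0,\sigma^2)$. We have

$$\operatorname{Cov}(G,X_{a'})=(\mathbf 1\{a'=a\}-1/K)\,v .$$

Hence $G$ is uncorrelated with $M$, with every $u^\top X_{a'}$, and with $X'=X_a-Gv$. These variables are jointly Gaussian, and $A$ depends only on the $u^\top X_{a'}$ or on an independent draw. So $G$ is independent of $(M,A,X')$.

Integration by parts gives $\mathbb E[G\varphi(G)]=\sigma^2\,\mathbb E\varphi'(G)$ for bounded $C^1$ functions $\varphi$ with bounded derivative (Stein, 1981). Apply this, given $(M,A,X')$, to $\varphi(g)=f(\theta^\top X'+g\,v^\top\theta)$. Multiply by $\mathbf 1\{A=a\}$, take the expectation given $M$, and sum over $a$:

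$$\mathbb E[v^\top H_A\,f(\theta^\top X_A)\mid M]=\sigma^2\,(v^\top\theta)\,\mathbb E[f'(\theta^\top X_A)\mid M].$$

The noise has conditional mean zero, so $Y$ may replace $f(\theta^\top X_A)$ on the left. This proves (5), because both of its sides are orthogonal to $u$ and they agree along every $v\perp u$. Averaging over $M$ gives the mean in (6).

The same independence shows that $v^\top H_A\sim\mathcal N(0,\sigma^2)$. Given the candidates and $A$, the second moment of $Y$ is at most $B_f^2+\sigma_\eta^2$, so $\mathbb E(v^\top W)^2\le V$. The $j$th coordinate of $W$ is $(P_ue_j)^\top W$, and $\|P_ue_j\|\le1$. This completes (6).

For any unit vector $w$, we have $\mathbb E\max_aw^\top H_a=\mathbb E\max_aw^\top Z_a=m_K$. If $\|u\|=1$, then $H_A$ has mean $m_K$ along $u$ and mean zero along each $v\perp u$. Thus $\mathbb EH_A=m_Ku$. Taking expectations in $r\le L_f(\max_a\theta^\top H_a-\theta^\top H_A)$ gives (7). □

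### A.2 Clipped sums and distance to a ray

*Proof of Lemma 1.* For every real $x$,

$$\exp(\mathrm{clip}_1(x))\le1+x+(e-2)x^2 .$$

On $[-1,1]$ this follows from $\sum_{k\ge2}x^k/k!\le(e-2)x^2$. Moving outward from that interval, the left side stays constant and the parabola increases, since its vertex $-1/(2(e-2))$ lies in $[-1,1]$.

Put $y_t=\mathbb E_t[x_t+(e-2)x_t^2]$. Then $\mathbb E_t\exp(\mathrm{clip}_1(x_t)-y_t)\le(1+y_t)e^{-y_t}\le1$. By the tower property, $\exp\sum_t(\mathrm{clip}_1(x_t)-y_t)$ has mean at most one. Markov's inequality gives (8). □

*Proof of Lemma 2.* We have $\theta^\top w\ge1-\|\theta-w\|>0$, so $w\neq0$ and $u^\top\theta>0$. Since $P_u\theta=P_u(\theta-w)$, we get $\|P_u\theta\|\le\|\theta-w\|\le1/2$. Hence $u^\top\theta=\sqrt{1-\|P_u\theta\|^2}\ge c_0$. □

### A.3 One event for estimation and regret

We now prove Theorem 2. If $J=0$, then $T=n_0$ and $R_T\le2B_fn_0$, so assume $J\ge1$. Epochs $0,\dots,J-1$ are complete. Also $J\le N$, because $n_0b^{J-2}\le T$.

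Fix an epoch $i<J$ and a coordinate $j$. Apply Lemma 1 to $x_t=\pm W_{t,j}/\tau_i$ with $h=\ell$, and use (6). Except with probability $2e^{-\ell}$,

$$\left|\frac1{n_i}\sum_{t\in\text{epoch }i}\mathrm{clip}_{\tau_i}(W_{t,j})-\bar\mu_i(P_{u_i}\theta)_j\right|\le\frac{\tau_i\ell}{n_i}+\frac{(e-2)V}{\tau_i}=(e-1)\sqrt{\frac{V\ell}{n_i}}.$$

Projection by $P_{u_i}$ fixes $P_{u_i}\theta$ and does not increase norms. Hence, except with probability $2dNe^{-\ell}=\delta/2$,

$$\widehat g_i=\bar\mu_iP_{u_i}\theta+\xi_i,\qquad\|\xi_i\|\le D/\sqrt{n_i}\qquad(0\le i<J).\tag{13}$$

Apply Lemma 1 once more, to $x_t=r_t/(2B_f)\in[0,1]$ with $h=\log(2/\delta)$. (Here $B_f>0$ because $\mu_{\rm init}>0$.) Clipping has no effect and $x_t^2\le x_t$. So, except with probability $\delta/2$,

$$\sum_{t=n_0+1}^Tr_t\le(e-1)\sum_{t=n_0+1}^T\mathbb E_tr_t+2B_f\log\frac2\delta.\tag{14}$$

With probability at least $1-\delta$, both (13) and (14) hold. The rest of the proof is deterministic on this event.

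### A.4 Contraction by convex combination

Put $c_i=u_i^\top\theta$, $s_i=\|P_{u_i}\theta\|$, and $\nu_i=n_0b^{i-1}$ for $i\ge1$, so that $\nu_i\le n_i\le2\nu_i$. We show by induction that

$$c_i\ge c_0,\qquad s_i\le\alpha/\sqrt{2\nu_i}\qquad(1\le i\le J).\tag{15}$$

By (10) and (13), $\|\xi_i\|/\bar\mu_i\le1/2$ for all $0\le i<J$.

For $i=1$, apply Lemma 2 to $w=\widehat g_0/\bar\mu_0=\theta+\xi_0/\bar\mu_0$, whose direction is $u_1$. It gives $c_1\ge c_0$ and $s_1\le D/(\mu_{\rm init}\sqrt{n_0})\le\alpha/\sqrt{2\nu_1}$.

Suppose (15) holds for some $i<J$. Then $s_i\le1/2$, and $\lambda=\gamma\bar\mu_ic_i$ lies in $[1-\rho,1]$. The vector $w=c_i(u_i+\gamma\widehat g_i)$ has direction $u_{i+1}$. Since $\theta-c_iu_i=P_{u_i}\theta$, (13) gives

$$\theta-w=(1-\lambda)P_{u_i}\theta+\lambda(-\xi_i/\bar\mu_i).$$

This is a convex combination of two vectors of norm at most $1/2$, so Lemma 2 applies. It gives $c_{i+1}\ge c_0$ and

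$$s_{i+1}\le\|\theta-w\|\le\rho s_i+\gamma\|\xi_i\|\le\frac{\sqrt b\,(\rho\alpha+\sqrt2\,\gamma D)}{\sqrt{2\nu_{i+1}}}\le\frac{\alpha}{\sqrt{2\nu_{i+1}}}.$$

The last step uses $\sqrt2\,\gamma\sqrt b\,D\le(1-\rho\sqrt b)\alpha$, which holds by the definition of $\alpha$. This proves (15).

### A.5 Summation over epochs

Let $k_i\le n_i$ be the number of rounds played in epoch $i$. By (15), $1-c_i=s_i^2/(1+c_i)\le s_i^2/(1+c_0)$. Initialization costs at most $2B_fn_0$, so (7) and (14) give

$$R_T\le2B_fn_0+\frac{e-1}{1+c_0}\,L_fm_K\sum_{i=1}^Jk_is_i^2+2B_f\log\frac2\delta.\tag{16}$$

Also by (15), $s_i\sqrt{k_i}\le\alpha$. The sum in (16) is therefore at most $J\alpha^2$, which proves (11).

For (12), we bound each of the last two terms of (16) by $L_f\beta C_b\alpha\sqrt T$.

*The middle term.* We have $k_J\le T$. For $1\le i<J$, we have $k_i\le2\nu_i\le2Tb^{-(J-1-i)}$, because $\nu_{J-1}\le T$. Using $s_i^2\le s_i$,

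$$\sum_{i=1}^Jk_is_i^2\le\alpha\sum_{i=1}^J\sqrt{k_i}\le\alpha\sqrt T\left(1+\frac{\sqrt2}{1-b^{-1/2}}\right)=C_b\,\alpha\sqrt T.$$

Jensen's inequality gives $e^{ym_K}\le\sum_a\mathbb Ee^{y\theta^\top H_{t,a}}=Ke^{y^2\sigma^2/2}$ for $y>0$. Taking $y=\sqrt{2\log K}/\sigma$ yields $m_K\le\sigma\sqrt{2\log K}\le\beta$. Since $e-1<1+c_0$, the bound follows.

*The last term.* Since $\mu_{\rm init}\le L_f$, $V\ge B_f^2/\sigma^2$, $\ell\ge\log(2/\delta)$, and $K\ge2$,

$$L_f\alpha\ge\sqrt2\,D\ge\frac{B_f}{\sigma}\sqrt{2\log(2/\delta)},\qquad\beta\ge\sigma\sqrt{2\log(2/\delta)}.$$

Multiplying gives $2B_f\log(2/\delta)\le L_f\beta\alpha\le L_f\beta C_b\alpha\sqrt T$. This proves (12) and completes the proof of Theorem 2. □
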